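# IDENTIFICATION OF LIPSCHITZ ANISOTROPIC COEFFICIENTS IN VECTOR VARIATIONAL INEQUALITIES WITH CONFLICTING WEIGHTED ENERGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the vector variational inequality whose criteria are the energies $\int\mu_i\,\sigma\nabla u\cdot\nabla u$ on a smooth bounded domain in $\mathbb R^n$, $n\ge2$. The common matrix field $\sigma$ is Lipschitz, the scalar weights $\mu_i$ are $C^{1,1}$, and all of them are unknown. We prove that the Pareto fronts for boundary values supported in an open boundary piece $\Gamma$ determine the criteria up to one change of variables, provided a dense set of points can be reached from $\Gamma$ along regular level surfaces of the weights. This condition does not involve $\sigma$. For $n\ge3$ and at least three criteria, it holds for generic smooth weights, however small $\Gamma$ is. For $n\ge4$, the theorem fails if $\sigma$ is only Hölder continuous, with any exponent below one. We deduce that regularized output least squares converges to the true parameter up to a change of variables.

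**Keywords.** Inverse problem, vector variational inequality, Pareto front, Calderón problem, unique continuation.

**2020 Mathematics Subject Classification.** 35R30, 49J40, 90C29, 65J20.

## 1. INTRODUCTION

In an inverse problem for a variational inequality, one tries to recover coefficients from observations of solutions. Hebestreit, Khan and Tammer [12] posed this problem for vector variational inequalities and proved that a regularized least-squares functional has a minimizer. Such a minimizer says something about the true coefficients only if the data determine them, a question that [12] does not address. Finite-dimensional versions of it are discussed in [7, 10]. Here we answer it for a class of elliptic problems.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with smooth boundary, and let $\Gamma\subseteq\partial\Omega$ be non-empty and relatively open. A parameter $a=(\sigma,\mu_1,\dots,\mu_m)$ is *admissible* if $\sigma$ is a Lipschitz field of symmetric positive definite matrices on $\overline\Omega$, the functions $\mu_i\in C^{1,1}(\overline\Omega)$ are positive, and $\mu_1=1$. The last requirement only normalizes $\sigma$. Put

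$$\langle F(a,u),v\rangle:=\Big(\int_\Omega\mu_i\,\sigma\nabla u\cdot\nabla v\Big)_{i=1}^m,\qquad C_g:=\{u\in H^1(\Omega)\mid u|_{\partial\Omega}=g\}.$$

For $g\in C_c^\infty(\Gamma)$, the direct problem is to find $u\in C_g$ such that

$$\langle F(a,u),v-u\rangle\notin-\operatorname{int}\mathbb R^m_{\ge},\quad\text{for every }v\in C_g.\tag{1.1}$$

Its solution set $\mathcal S(a,g)$ consists of the efficient states for $m$ criteria that price the same energy density differently from place to place. We observe only the Pareto fronts

$$\mathcal P(a,g):=\{\langle F(a,u),u\rangle\mid u\in\mathcal S(a,g)\}\subset\mathbb R^m.\tag{1.2}$$

These data cannot detect a change of variables. Write $\tilde a=\Phi_*a$ if

$$\tilde\sigma\circ\Phi=\frac{D\Phi\,\sigma\,D\Phi^\top}{|\det D\Phi|},\qquad\tilde\mu_i\circ\Phi=\mu_i\quad(i=1,\dots,m).\tag{1.3}$$

We call $a$ and $\tilde a$ *equivalent* if this holds for a $C^1$-diffeomorphism $\Phi$ of $\Omega\cup\Gamma$ that fixes $\Gamma$ pointwise.

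For $m=1$, recovering $a$ up to equivalence is the anisotropic Calderón problem. The planar problem with full data is solved in [1]. For $n\ge3$, uniqueness is known for analytic coefficients [18, 19] and, with full data, for isotropic Lipschitz coefficients [5]. The recent preprint [23] proves it for smooth coefficients and arbitrary $\Gamma$. It fails for Hölder coefficients with partial data [6] and for bounded measurable coefficients with full data [22]. Lipschitz continuity is the threshold for unique continuation, and we know of no uniqueness theorem for this linear problem that covers general Lipschitz matrix fields when $n\ge3$.

Theorem 3.1 reaches this threshold when the criteria conflict. It gives uniqueness up to equivalence under a condition (C) on the level surfaces of the true weights. Three generic smooth weights satisfy (C) for any $\Gamma$ when $n\ge3$. Two suffice if $\Gamma=\partial\Omega$ is connected and $\mu_2$ is smooth without interior local extrema. For smooth parameters and $n\ge3$, the conclusion can also be deduced from [23] and the rigidity of conformal maps. Our proof does not use [23], and it does not settle the Lipschitz problem for $m=1$.

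The proof starts from an operator that intertwines two energies of one model with those of the other. The main new step is a unique continuation theorem for the kernel of this operator (Proposition 3.1). It shows that the operator locally intertwines multiplication by the weights. A double commutator then produces the wave equation

$$(\sigma\nabla\mu\cdot\nabla\mu)\,w_{tt}=\operatorname{div}(\sigma\nabla w),$$

although all data are static.

Several ingredients are borrowed. The intertwining operator is built as in the realization theory of Weyl functions [16], compare [2]. We use the embedding by Green functions of [17, 18], Tataru's theorem [24], and the domains of influence of the boundary control method [3]. The counterexample in Section 4 adapts [6].

## 2. NOTATIONS AND PRELIMINARIES

**2.1. Notations.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2$, and $B_r(x)$ for a Euclidean ball, with $B_r=B_r(0)$. For $\tau\ge1$, let $\|w\|_{1,\tau}^2=\|\nabla w\|^2+\tau^2\|w\|^2$, and let $\|\cdot\|_{-1,\tau}$ be the dual norm.

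A *weight* is a combination $\mu=\sum\lambda_i\mu_i$ with a specified $\lambda\in\mathbb R^m_\ge\setminus\{0\}$. We put

$$e_\mu(u,v):=\int\mu\,\sigma\nabla u\cdot\nabla v,\qquad e:=e_1,\qquad\Lambda_\mu(g):=\min_{u\in C_g}e_\mu(u,u).$$

Objects belonging to a second parameter $\tilde a$ carry a tilde. In particular, $\tilde\mu=\sum\lambda_i\tilde\mu_i$ with the same $\lambda$.

**2.2. Preliminaries.** We use $W^{2,p}$-regularity for elliptic equations with Lipschitz coefficients [11], finite speed of propagation for wave equations, and the following known results.

**Proposition 2.1.**

(i) ([13, Section 17.2]) *Let $\sigma$ be Lipschitz, symmetric and positive definite. An $H^1_{\rm loc}$-solution of $\operatorname{div}(\sigma\nabla u)=0$ on a connected open set is zero if it vanishes on a ball.*

(ii) ([4]) *Let $D$ be relatively closed in an open set $M$, and let $Z$ be a Lipschitz vector field. Suppose that $Z(x)\cdot(x-x')=0$ whenever $x\in D$ lies on the boundary of a ball in $M\setminus D$ with centre $x'$. Then every integral curve of $Z$ that meets $D$ stays in $D$.*

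(iii) ([24], [14, Proposition 2.1]) *Let $w\in L^2(\mathbb R_t\times\mathbb R^n)$ have compact support, let $\phi$ be a real quadratic polynomial, and let $\varepsilon>0$. If $\|\exp(\varepsilon\partial_t^2/2\tau)(e^{\tau\phi}w)\|$ stays bounded as $\tau\to\infty$, then $\phi\le0$ on $\operatorname{supp}w$.*

**Lemma 2.1.** *The set $\mathcal S(a,g)$ consists of the minimizers of $e_\mu(u,u)$ on $C_g$, where $\mu$ runs through all weights. Moreover,*

$$\Lambda_\mu(g)=\min\{\lambda\cdot y\mid y\in\mathcal P(a,g)\},\tag{2.1}$$

*and equivalent parameters have the same fronts.*

*Proof.* Inequality (1.1) says that the subspace $\{\langle F(a,u),v\rangle\mid v\in H_0^1(\Omega)\}$ misses $-\operatorname{int}\mathbb R^m_\ge$. By separation, this means that some $\lambda\in\mathbb R^m_\ge\setminus\{0\}$ annihilates it. This proves the first claim and (2.1).

If $\tilde a=\Phi_*a$, then $u\mapsto u\circ\Phi^{-1}$ is a bijection of $C_c^1(\Omega\cup\Gamma)$ that preserves traces and carries $e_\mu$ to $\tilde e_{\tilde\mu}$. It extends to the $H^1$-closure of this space, which contains every $C_g$. $\square$

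Next we need a Carleman estimate of classical type. We include the proof because uniformity in the weight function matters.

**Lemma 2.2.** *Let $K,\gamma\ge1$. Let $Q$ be a symmetric matrix field on a ball $B\subset\mathbb R^d$ with $\|Q\|_{W^{1,\infty}}\le K$. Let $\phi$ be a quadratic polynomial and $q_0\ge1/K$ a constant such that, on $B$,*

$$|\nabla\phi|\le K,\qquad|\phi''-2\gamma\nabla\phi\otimes\nabla\phi|\le K,\qquad|Q\nabla\phi\cdot\nabla\phi-q_0|\le1/\gamma.\tag{2.2}$$

*Put $L_\phi w=e^{\tau\phi}\operatorname{div}(Q\nabla(e^{-\tau\phi}w))$.*

(i) *For $\tau\ge\gamma^2$ and $w\in H^2$ with compact support in $B$,*

$$\gamma q_0\int\big(Q\nabla w\cdot\nabla w+\tau^2q_0w^2\big)\le\tau^{-1}\|L_\phi w\|^2+C_K\|w\|_{1,\tau}^2,\tag{2.3}$$

*where $C_K$ depends only on $K$ and $d$.*

(ii) *Suppose also that $Q\ge K^{-1}I$ and that $\gamma$ is large in terms of $K$ and $d$. For $\tau\ge\tau_0$ and $w\in H^1$ supported in the concentric ball of half the radius,*

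$$\tau^{1/2}\|w\|\le C\|L_\phi w\|_{-1,\tau}.\tag{2.4}$$

*Here $C$ and $\tau_0$ depend only on $K$, $d$, $\gamma$ and the radius.*

*Proof.* (i). Put $Y=Q\nabla\phi$ and $q=Y\cdot\nabla\phi$. With errors bounded in terms of $K$ and $d$,

$$\partial_kY^l=2\gamma Y^l\partial_k\phi+O(1),\qquad\operatorname{div}Y=2\gamma q_0+O(1),\qquad\operatorname{div}(qY)=6\gamma q_0^2+O(1).$$

Let $L_1=\operatorname{div}Q\nabla+\tau^2q$ and $L_2=-2\tau Y\cdot\nabla-4\gamma q_0\tau$. Integration by parts gives

$$\tau^{-1}(L_1w,L_2w)=\int\Big(4\gamma(Y\cdot\nabla w)^2+(4-2)\gamma q_0\,Q\nabla w\cdot\nabla w+(6-4)\gamma q_0^2\tau^2w^2\Big)+O(\|w\|_{1,\tau}^2).$$

The difference $L_\phi-L_1-L_2$ is multiplication by a function of size $O(\gamma\tau)$. Hence $4(L_1w,L_2w)\le2\|L_\phi w\|^2+C\gamma^2\tau^2\|w\|^2$, and (2.3) follows.

(ii). For large $\gamma$, (2.3) gives $\tau^{1/2}\|v\|_{1,\tau}\le C\|L_\phi v\|$. Take $v=Jw$, where $J$ is mollification at scale $\varepsilon/\tau$ and $\varepsilon\le1$. Friedrichs' lemma gives $\|[L_\phi,J]w\|\le C\|w\|_{1,\tau}$. We also have $\|Jf\|\le C_\varepsilon\tau\|f\|_{-1,\tau}$ and $\tau\|w-Jw\|\le\varepsilon\|w\|_{1,\tau}$. Therefore

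$$\tau\|w\|\le C_\varepsilon\tau^{1/2}\|L_\phi w\|_{-1,\tau}+(\varepsilon+C\tau^{-1/2})\|w\|_{1,\tau}.$$

Testing $L_\phi w$ with $w$ gives $\|w\|_{1,\tau}\le C(\|L_\phi w\|_{-1,\tau}+\tau\|w\|)$. Choose $\varepsilon$ small and then $\tau$ large. $\square$

**Remark 2.1.** Suppose that the restriction of a $C^2$-function $p$ to a closed set $D$ has a local maximum at $0$, and put $\zeta=\nabla p(0)$. Then $\zeta\cdot z\le C_1|z|^2$ on $D$ near $0$. Thus, for every $\gamma$,

$$\Psi(z):=\zeta\cdot z+\gamma(\zeta\cdot z)^2-(2C_1+1)|z|^2\le-|z|^2\quad\text{on $D$ near }0.\tag{2.5}$$

If $q_0:=Q(0)\zeta\cdot\zeta>0$, then $\Psi$ satisfies (2.2) strictly at $0$, with $K$ independent of $\gamma$. For fixed $\gamma$, these inequalities persist on a small ball and under small perturbations of $\Psi$ and $Q$.

The next lemma is the usual consequence of Tataru's theorem. That theorem is stated in [24] for $C^1$-coefficients, so we check that its proof works for Lipschitz ones. See [8] for the corresponding observation about Schrödinger operators.

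**Lemma 2.3.** *Let $\sigma$ and $\varrho$ be Lipschitz on the closure of a ball $N$, with $\sigma$ symmetric positive definite and $\varrho>0$. Let $d$ be the distance of the metric $\varrho\sigma^{-1}$ on $N$, let $D\Subset N$ be a ball, and let $T>0$. For $f\in C_c^\infty((0,T)\times D)$, let $w^f$ solve*

$$\varrho w_{tt}-\operatorname{div}(\sigma\nabla w)=f\tag{2.6}$$

*with zero initial and boundary values. Then the closure of $\{w^f(T)\}$ in $L^2(N)$ contains every $L^2$-function supported in $\{d(\cdot,D)<T\}$.*

*Proof.* (I). Let $w\in H^2_{\rm loc}$ solve the homogeneous equation. We claim that

$$\sigma\nabla_xp\cdot\nabla_xp\le\varrho\,p_t^2\tag{2.7}$$

at each local maximum of a $C^2$-function $p$ on $\operatorname{supp}w$.

Suppose that this fails at $0$. Put $Q=\operatorname{diag}(-\varrho,\sigma)$, so that $q_0>0$, and take $\Psi$ from (2.5). Let $\mathcal K=\exp(\varepsilon\partial_t^2/2\tau)$, let $\Pi$ be the projection onto the $t$-axis, and put $W=I-\varepsilon\Psi''\Pi$. Since $\mathcal Kt=(t+\varepsilon\partial_t/\tau)\mathcal K$, we have

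$$\mathcal K(\nabla-\tau\nabla\Psi)=W(\nabla-\tau W^{-1}\nabla\Psi)\mathcal K.$$

The matrix $W^{-1}\Psi''$ is symmetric, so $W^{-1}\nabla\Psi=\nabla\phi$ for a quadratic $\phi$. As $Q$ is independent of $t$, it follows that $\mathcal KL_\Psi=L'\mathcal K$, where $L'$ is the operator of Lemma 2.2 for $W^\top QW$ and $\phi$. Choose $\gamma$ large, and then $\varepsilon$ and $r$ small. By (2.3),

$$\|v\|_{1,\tau}\le C\tau^{-1/2}\|L'v\|+C\|v_t\|$$

for large $\tau$ and $v\in H^2$ supported in $B_{4r}$.

Let $\chi\in C_c^\infty(B_r)$ equal one near $0$, and put $u=e^{\tau\Psi}\chi w$. By (2.5), $\|u\|_{H^2}=O(\tau^2)$ and $L_\Psi u$ is exponentially small. Since $\mathcal K$ is convolution with a Gaussian of variance $\varepsilon/\tau$, the function $\mathcal Ku$ is exponentially small in $H^2$ on $|t|\ge2r$. Splitting the time frequencies at $\delta\tau$ gives

$$\|\partial_t\mathcal Ku\|\le\delta\tau\|\mathcal Ku\|+e^{-\varepsilon\delta^2\tau/2}\|u_t\|.$$

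Apply the estimate for $L'$ to $\mathcal Ku$, cut off in $2r<|t|<3r$, and take $\delta$ small. We obtain $\|\mathcal Ku\|\le Ce^{-c\tau}$ for some $c>0$. Proposition 2.1 (iii), applied to $\Psi+c$, gives the contradiction $0\notin\operatorname{supp}w$.

(II). Suppose also that $w=0$ on $(-T,T)\times D$. We show that $w$ vanishes near every $(t_1,x_1)$ with $|t_1|+d(x_1,D)<T$. We may assume $x_1\notin D$.

Around a smooth, almost shortest arc from $D$ to $x_1$, choose tubular coordinates $(s,y)\in[0,l']\times\overline B_\eta$. We can arrange that the face $s=0$ lies in $D$, that $\partial_s$ has length less than one in the metric, and that $x_1=(l,0)$ with $l<l'<T-|t_1|$. For $0<\delta<l'-l$, put

$$p=l'-s-\sqrt{(t-t_1)^2+\delta^2}-l'|y|^2/\eta^2.$$

If $(t_1,x_1)\in\operatorname{supp}w$, then $p$ has a positive maximum on $\operatorname{supp}w$ over the tube, and it is attained over the interior of the tube. This contradicts (2.7). By mollification in $t$, the conclusion extends to finite-energy solutions.

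(III). Let $h\in L^2(N)$ satisfy $(\varrho h,w^f(T))=0$ for all $f$. Let $w$ solve the homogeneous Dirichlet problem with $w(0)=0$ and $w_t(0)=h$. Duhamel's formula and oddness in $t$ give $w=0$ on $(-T,T)\times D$. By (II), $h=0$ on $\{d(\cdot,D)<T\}$. $\square$

## 3. UNIQUENESS RESULTS FOR THE INVERSE PROBLEM

A *leaf* is a connected component of a set $\{x\in\Omega\mid\mu_i(x)=c,\ \nabla\mu_i(x)\ne0\}$. Let $\Gamma^*$ be the set of points of $\Gamma$ at which some $\mu_i$ has non-zero tangential gradient. The conflict between the criteria is expressed by the following assumption.

- **(C)** For every open set $U\supseteq\Gamma^*$ in $\mathbb R^n$, the points that can be reached from $U\cap\Omega$ by moving along finitely many leaves are dense in $\Omega$.

Sufficient conditions are given in Section 4. Our main result is the following.

**Theorem 3.1.** *Let $a$ and $\tilde a$ be admissible, and let $a$ satisfy (C). Then*

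$$\mathcal P(a,g)=\mathcal P(\tilde a,g),\quad\text{for every }g\in C_c^\infty(\Gamma),$$

*if and only if $a$ and $\tilde a$ are equivalent.*

Lemma 2.1 gives one implication. For the rest of this section we assume that the fronts agree. By (2.1), $\Lambda_\mu=\tilde\Lambda_{\tilde\mu}$ on the $H^{1/2}(\partial\Omega)$-closure of $C_c^\infty(\Gamma)$, for every weight $\mu$. Condition (C) enters only at the very end, so until then the roles of $a$ and $\tilde a$ are symmetric.

**3.1. Reduction to interior measurements.** The first step is boundary determination, in the spirit of [15, 19].

**Lemma 3.1.** *After $\tilde a$ is replaced by an equivalent parameter, the following holds. There is a smooth bounded domain $M=\Omega\cup\Gamma\cup E$, where $E=M\setminus\overline\Omega$, to which $a$ and $\tilde a$ extend admissibly with $a=\tilde a$ on $E$. Put $H=H_0^1(M)$, and define $G_\mu f\in H$ by $e_\mu(G_\mu f,v)=(f,v)$ for all $v\in H$. Then, for every weight $\mu$,*

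$$G_\mu f=\tilde G_{\tilde\mu}f\ \text{ on }E,\quad\text{for every }f\in C_c^\infty(E).\tag{3.1}$$

*Proof.* (I). Let $\nu$ be the inner unit normal and $\delta$ the distance to $\partial\Omega$. Extend $\zeta=(\sigma\nu-\tilde\sigma\nu)/(\tilde\sigma\nu\cdot\nu)$ to a Lipschitz field on $\mathbb R^n$, and let $\zeta_s$ be its mollification at scale $s$. Note that $1+\zeta\cdot\nu>0$ on $\partial\Omega$. Choose $\theta\in C_c^\infty([0,\varepsilon))$ with $\theta(0)=0$, $\theta'(0)=1$ and $-\varepsilon\le\theta'\le1$. Put

$$\Theta(x)=x+\theta(\delta(x))\,\zeta_{\delta(x)}(x).$$

The last factor has bounded first derivatives and second derivatives of size $O(1/\delta)$. Thus $\Theta\in C^{1,1}$ and $D\Theta=I+\theta'\zeta\nu^\top+O(\varepsilon)$. For small $\varepsilon$, this is a local diffeomorphism of $\overline\Omega$ that maps $\Omega$ into $\Omega$ and fixes the boundary. It is therefore a one-sheeted covering. On the boundary, $(\Theta_*\tilde\sigma)\nu=D\Theta\,\tilde\sigma\nu=\sigma\nu$. So we may assume $\tilde\sigma\nu=\sigma\nu$.

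(II). Flatten the boundary near $x_0\in\Gamma$ by a chart centred at $x_0$ whose derivative there is a rotation. For $g\in C_c^\infty(\mathbb R^{n-1})$, the numbers $\varepsilon^{2-n}\Lambda_\mu(g(\cdot/\varepsilon))$ converge, as $\varepsilon\to0$, to the minimal energy in a half-space with coefficients frozen at $x_0$. Compactly supported competitors give the upper bound, and weak lower semicontinuity gives the lower bound. By Fourier transformation, the limit is a dimensional constant times

$$\mu(x_0)\int\sqrt{(\sigma\nu\cdot\nu)(\sigma\xi\cdot\xi)-(\sigma\nu\cdot\xi)^2}\;|\hat g(\xi)|^2\,d\xi,$$

where $\sigma=\sigma(x_0)$ and $\xi$ is tangential. Together with (I), this gives $\sigma=\tilde\sigma$ and $\mu_i=\tilde\mu_i$ on $\Gamma$.

(III). For $v\in H^1(\Omega)$, integration by parts yields

$$e_\mu(\mu^{-1/2}v,\mu^{-1/2}v)=e(v,v)+\frac12\int_{\partial\Omega}(\sigma\nabla\log\mu\cdot\nu)v^2+O(\|v\|^2).$$

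By $H^2$-regularity and duality, a minimizer with trace $g$ has $L^2(\Omega)$-norm at most $C\|g\|_{H^{-1/2}}$. If $g_k\in C_c^\infty(\Gamma)$ tends weakly to zero in $L^2(\Gamma)$, comparison of the two minimizers therefore gives

$$\Lambda_\mu(\mu^{-1/2}g_k)-\Lambda_1(g_k)=\frac12\int_\Gamma(\sigma\nabla\log\mu\cdot\nu)g_k^2+o(1).$$

Taking $g_k=\chi\cos(kx_1)$ in a boundary chart, with an arbitrary cutoff $\chi$, shows that the conormal derivatives of $\mu$ and $\tilde\mu$ agree. Hence $\nabla\mu_i=\nabla\tilde\mu_i$ on $\Gamma$.

(IV). Obtain $M$ by moving $\partial\Omega$ outwards by a small smooth non-negative function that is positive exactly on $\Gamma$. Extend $a$ admissibly, and put $\tilde a=a$ on $E$. By (II) and (III), this extension of $\tilde a$ is admissible.

The traces on $\partial\Omega$ of elements of $H$ lie in the closure of $C_c^\infty(\Gamma)$. Replace $u=G_\mu f$ in $\Omega$ by the $\tilde e_{\tilde\mu}$-minimizer with the same trace. By polarization of $\Lambda_\mu=\tilde\Lambda_{\tilde\mu}$, the resulting function $\tilde u\in H$ satisfies $\tilde e_{\tilde\mu}(\tilde u,v)=e_\mu(u,v)$ for all $v\in H$. This proves (3.1). $\square$

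From now on, all energies are taken over $M$. The change of variables will be read off from

$$\mathcal G(x):=\big(G_1f(x)\big)_{f\in C_c^\infty(E)}.$$

**Lemma 3.2.** *The set $M_0=\{x\in M\mid\mathcal G(x)\in\tilde{\mathcal G}(M)\}$ is closed in $M$. The map $\Phi=\tilde{\mathcal G}^{-1}\circ\mathcal G$ is a homeomorphism of $M_0$ onto a closed subset of $M$, and it is the identity on $E$. Near every point of $M_0$, it is the restriction of a $C^1$-diffeomorphism between open sets.*

*Proof.* Let $\omega$ be a linear combination of values and first derivatives at the points of a finite set $Z\subset M$. Suppose that $\omega(G_1f)=0$ for all $f\in C_c^\infty(E)$. For $p>n$, the functional $f\mapsto\omega(G_1f)$ on $L^p(M)$ is represented by some $w\in L^{p'}(M)$. On functions supported in a fixed compact subset of $M\setminus Z$, it is bounded in the $H^{-1}$-norm, by interior estimates. Hence $w\in H^1_{\rm loc}(M\setminus Z)$. Also, $-(w,\operatorname{div}(\sigma\nabla\varphi))=\omega(\varphi)$ for $\varphi\in C_c^\infty(M)$, and $w=0$ on $E$. Proposition 2.1 (i) gives $w=0$, so $\omega=0$.

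Thus $\mathcal G$ is injective and nowhere zero, and the gradients $\nabla G_1f(x)$ span $\mathbb R^n$ at each point. Since $\mathcal G$ tends to zero at $\partial M$, it embeds the one-point compactification of $M$ into a product of real lines. The same holds for $\tilde{\mathcal G}$. This and (3.1) give the topological assertions.

Given $x_0\in M_0$, choose $f_1,\dots,f_n$ such that $X=(G_1f_j)_j$ has invertible derivative at $x_0$ and $\tilde X=(\tilde G_1f_j)_j$ has invertible derivative at $\Phi(x_0)$. This is possible because both determinants are non-zero polynomials in $(f_j)$. Then $\Phi=\tilde X^{-1}\circ X$ on $M_0$ near $x_0$. $\square$

Consider the largest open subset of $M$ contained in $M_0$ on which (1.3) holds. Let $O$ be the union of its components that meet $E$, and put $\tilde O=\Phi(O)$. This is the region that has been identified, and it contains $E$.

For $f\in C_c(O)$, put $\tilde f=(f/|\det D\Phi|)\circ\Phi^{-1}$. Then

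$$(\tilde G_{\tilde\mu}\tilde f)\circ\Phi=G_\mu f\quad\text{on }O.\tag{3.2}$$

Indeed, the difference solves the homogeneous equation, so it suffices to show that it vanishes on $E$. For $f\in C_c^\infty(E)$ this is (3.1). For general $f$ and $k\in C_c^\infty(E)$, the case just proved gives

$$(\tilde G_{\tilde\mu}\tilde f,k)=(\tilde f,\tilde G_{\tilde\mu}k)=(f,G_\mu k)=(G_\mu f,k).$$

**3.2. An intertwining operator and its support.** Fix a weight $\mu$.

**Lemma 3.3.** *There are bounded linear operators $S,S^*:H\to H$ such that, for all $u,v\in H$,*

$$\tilde e(Su,v)=e(u,S^*v),\qquad\tilde e_{\tilde\mu}(Su,v)=e_\mu(u,S^*v),\tag{3.3}$$

$$(Su)\circ\Phi=u\quad\text{and}\quad S^*v=v\circ\Phi\quad\text{on }O.\tag{3.4}$$

*Proof.* For $t\ge0$ and $f\in C_c(O)$, put $u_{t,f}=G_{1+t\mu}f$. Then

$$(e+te_\mu)(u_{t,f},u_{s,k})=(f,u_{s,k}),\qquad(e+se_\mu)(u_{t,f},u_{s,k})=(k,u_{t,f}).$$

By (3.2), the right-hand sides are the same in both models. They determine $e(u_{t,f},u_{s,k})$ and $e_\mu(u_{t,f},u_{s,k})$ for $s\ne t$, and by continuity for $s=t$. Thus $u_{t,f}\mapsto\tilde u_{t,\tilde f}$ extends to a linear bijection $S:H'\to\tilde H'$ between the closed spans that preserves both forms.

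Let $w$ be $e$-orthogonal to $H'$. Then $(f,w)=e(u_{0,f},w)=0$, so $w=0$ on $O$. It follows that $te_\mu(u_{t,f},w)=0$, so $w$ is also $e_\mu$-orthogonal to $H'$. The same holds in the second model. Extend $S$ by zero on the orthogonal complement, and let $S^*$ be its adjoint with respect to $e$ and $\tilde e$. This gives (3.3), and (3.2) gives (3.4). $\square$

Let $\Sigma\subseteq M\times M$ be the union of the supports of the distribution kernels of $(Su,v)$ and $(u,S^*v)$. Here $u$ depends on the first variable $x$, and $v$ on the second variable $y$.

If $u$ has compact support in $O$, then (3.3) and (3.4) show that $Su$ is $u\circ\Phi^{-1}$, extended by zero. The analogous statement holds for $S^*$. Consequently,

$$\Sigma\cap\big((O\times M)\cup(M\times\tilde O)\big)=\{(x,\Phi(x))\mid x\in O\}.\tag{3.5}$$

The next proposition is the core of the argument.

**Proposition 3.1.** *Suppose that the restriction of a $C^2$-function $p$ to $\Sigma$ has a local maximum at $(x_1,y_1)$, and that $\mu(x_1)\ne\tilde\mu(y_1)$. Then $\nabla_xp=0$ or $\nabla_yp=0$ at that point.*

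*Proof.* Suppose that both gradients are non-zero, and translate $x_1$ and $y_1$ to $0$. The proof has four parts.

(I). *Localization.* Take $\Psi(x,y)$ from (2.5). Choose $\gamma$ large and then $r$ small, so that the following hold:

- $\Psi\le-|x|^2-|y|^2$ on $\Sigma\cap(B_{3r}\times B_{3r})$, and $|\tilde\mu(y)-\mu(x)|\ge c>0$ on $B_{3r}\times B_{3r}$.
- Uniformly in $x',y'\in B_{2r}$, estimate (2.4) holds for functions supported in $B_r$, with $Q=\tilde\sigma$ and $\phi(y)=\Psi(x',y)-|y-y'|^2$.
- The same is true with $Q=\sigma$ and $\phi(x)=\Psi(x,y')-|x-x'|^2$.

Let $\chi\in C_c^\infty(B_r)$ equal one on $B_{r/2}$. Put $S_0=\chi S\chi$ and $S_0^*=\chi S^*\chi$, and define

$$\begin{aligned}
s(u,v)&=(S_0u,v),&\alpha(u,v)&=(\tilde\sigma\nabla\tilde\mu\cdot\nabla S_0u,v),&\beta(u,v)&=\tilde e(S_0u,v),\\
s'(u,v)&=(u,S_0^*v),&\alpha'(u,v)&=(u,\sigma\nabla\mu\cdot\nabla S_0^*v),&\beta'(u,v)&=e(u,S_0^*v).
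\end{aligned}$$

For $u$ and $v$ supported in $B_{r/2}$, the product rule and (3.3) give

$$\beta(u,v)=\beta'(u,v),\qquad\beta(u,\tilde\mu v)-\beta(\mu u,v)=\alpha(u,v)-\alpha'(u,v).\tag{3.6}$$

The kernels of these forms need not be functions, so we measure them by local operator norms. Put $h=\tau^{-1/2}$. For a bounded bilinear form $\omega$ on $H^1\times H^1$, let

$$[\omega]:=\sup e^{-\tau\Psi(x',y')}\big|\omega\big(e^{\tau\Psi(\cdot,y')}u,\ e^{\tau\Psi(x',\cdot)}v\big)\big|.$$

The supremum is taken over $x',y'\in B_{2r}$, $u\in H_0^1(B_h(x'))$ and $v\in H_0^1(B_h(y'))$ with $\|u\|_{1,\tau},\|v\|_{1,\tau}\le1$. It is finite for each $\tau$.

Let $\omega$ be the difference of the two sides of either identity in (3.6). A pair of balls contributes to $[\omega]$ only if their product meets $\Sigma$ and is not contained in $B_{r/2}\times B_{r/2}$. On such a product, $\Psi\le-r^2/4+O(h)$. Hence $[\omega]\le e^{-\tau r^2/5}$ for large $\tau$.

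(II). *Use of the gap between the weights.* On $H_0^1(B_h(x'))$, multiplication by $\mu-\mu(x')$ has norm $O(h)$ with respect to $\|\cdot\|_{1,\tau}$. The same holds for $\tilde\mu-\tilde\mu(y')$ on $H_0^1(B_h(y'))$. Thus (3.6) yields

$$c[\beta]\le Ch[\beta]+[\alpha]+[\alpha']+e^{-\tau r^2/5},\qquad[\beta']\le[\beta]+e^{-\tau r^2/5}.\tag{3.7}$$

(III). *The Carleman estimate in each variable.* We claim that

$$[s]+[\alpha]\le C\tau^{-1/2}[\beta],\qquad[s']+[\alpha']\le C\tau^{-1/2}[\beta'].\tag{3.8}$$

By symmetry, it suffices to prove the first inequality. Fix $x',y',u$ as in the supremum, and put

$$\phi(y)=\Psi(x',y)-|y-y'|^2,\qquad w=e^{\tau\phi}S_0\big(e^{\tau\Psi(\cdot,y')}u\big).$$

Take a partition of unity $\theta_j\in C_c^\infty(B_h(y_j))$, with $y_j\in(h/n)\mathbb Z^n$ and $|\nabla\theta_j|\le C/h$. For any $v$ with $\|v\|_{1,\tau}\le1$,

$$\langle L_\phi w,v\rangle=-\sum_j\beta\big(e^{\tau\Psi(\cdot,y_j)}u_j,\ e^{\tau\Psi(x',\cdot)}v_j\big),$$

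where only $y_j\in B_{2r}$ contribute, and

$$u_j=e^{\tau(\Psi(\cdot,y')-\Psi(\cdot,y_j))}u,\qquad v_j=e^{-\tau|\cdot-y'|^2}\theta_jv.$$

Put $d_j=|y_j-y'|/h$. The mixed second derivatives of $\Psi$ are bounded and $\tau h^2=1$, so

$$\|u_j\|_{1,\tau}\le Ce^{\tau(\Psi(x',y')-\Psi(x',y_j))}e^{Cd_j},\qquad\|v_j\|_{1,\tau}\le Ce^{-(d_j-1)_+^2}.$$

The sum $\sum_je^{Cd_j-(d_j-1)_+^2}$ is bounded independently of $\tau$ and $y'$. Hence $\|L_\phi w\|_{-1,\tau}\le Ce^{\tau\Psi(x',y')}[\beta]$, and (2.4) gives

$$\|w\|\le C\tau^{-1/2}e^{\tau\Psi(x',y')}[\beta].$$

Now let $v\in H_0^1(B_h(y'))$. On this ball, $0\le\tau(\Psi(x',\cdot)-\phi)\le1$. Since $\tilde\sigma\nabla\tilde\mu$ is Lipschitz,

$$\big|\alpha\big(e^{\tau\Psi(\cdot,y')}u,e^{\tau\Psi(x',\cdot)}v\big)\big|=\Big|\int e^{-\tau\phi}w\operatorname{div}\big(e^{\tau\Psi(x',\cdot)}v\,\tilde\sigma\nabla\tilde\mu\big)\Big|\le C\|w\|\,\|v\|_{1,\tau}.$$

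The same bound holds for $s$, without integration by parts. This proves (3.8).

(IV). *Conclusion.* For large $\tau$, (3.7) and (3.8) imply $[s]+[s']\le Ce^{-\tau r^2/5}$. Fix test functions $u,v$ supported so close to $0$ that $\Psi\ge-r^2/10$ on the product of their supports. Splitting each into $O(h^{-n})$ pieces gives

$$|s(u,v)|+|s'(u,v)|\le C\tau^{n+2}e^{C\sqrt\tau}e^{\tau r^2/10}e^{-\tau r^2/5}\longrightarrow0.$$

Thus $(0,0)\notin\Sigma$, a contradiction. $\square$

**Corollary 3.1.** *Let $U,V\subseteq M$ be connected open sets that meet $O$ and $\tilde O$, respectively. If $\mu(U)\cap\tilde\mu(V)=\emptyset$, then $\Sigma\cap(U\times V)=\emptyset$.*

*Proof.* By (3.5), every $(x,y)\in\Sigma\cap(U\times V)$ has $x\notin O$ and $y\notin\tilde O$. Suppose that $(x_1,y_1)$ is such a point.

As in [9], there is a non-negative $p_1\in C_c^\infty(U)$ with $p_1(x_1)>0$ and $\nabla p_1\ne0$ on $\{p_1>0\}\setminus O$. To obtain it, take a radial bump function on a small ball in $U\cap O$ whose only critical point in the ball is the centre. Compose it with a compactly supported diffeomorphism of $U$ that fixes the centre and moves $x_1$ into the ball. Choose $p_2$ on $V$ in the same way.

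Then $p_1(x)p_2(y)$ has a positive maximum on $\Sigma$, at which both partial gradients are non-zero. This contradicts Proposition 3.1. $\square$

**3.3. Identification along the leaves.** We now show that $O$ can end only where its boundary is tangent to the level surfaces of all weights.

**Proposition 3.2.** *Let $x_0\in M$ lie on the boundary of a ball $B\subseteq O$, with normal $\nu$ at $x_0$. If $\nabla\mu_i(x_0)\notin\mathbb R\nu$ for some $i$, then $x_0\in O$.*

*Proof.* Let $\mu$ be any weight with $\nabla\mu(x_0)\notin\mathbb R\nu$, and let $S$ and $\Sigma$ belong to it. The proof has five parts.

(I). *The kernel is supported where the weights agree.* By Lemma 3.2, $x_0\in M_0$ and $\Phi$ extends to a $C^1$-diffeomorphism $\Phi_0$ near $x_0$. Put $y_0=\Phi(x_0)$. The functions $\mu$ and $\tilde\mu\circ\Phi_0$ agree on $B$ near $x_0$, so their gradients agree at $x_0$.

Let $b$ be a smooth defining function of $B$. Complete $(\mu,b)$ to $C^1$-coordinates near $x_0$, and $(\tilde\mu,b\circ\Phi_0^{-1})$ to coordinates near $y_0$. Let $N$ and $\tilde N$ be small coordinate cubes centred at these points. Every non-empty set $N\cap\{\mu<c\}$ or $N\cap\{\mu>c\}$ is connected and meets $O$. The analogous statement holds in $\tilde N$. Corollary 3.1 gives

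$$\Sigma\cap(N\times\tilde N)\subseteq\{(x,y)\mid\mu(x)=\tilde\mu(y)\}.$$

(II). *A mass form.* We claim that, for $u\in H$ with compact support in $N$,

$$\|Su\|_{L^2(\tilde N)}\le C\|u\|,\qquad S(\mu u)=\tilde\mu\,Su\ \text{ on }\tilde N.\tag{3.9}$$

Take a partition of unity $\theta_k$ on $\mathbb R$ with $\operatorname{supp}\theta_k\subseteq[(k-1)\delta,(k+1)\delta]$ and $|\theta_k'|\le C/\delta$. Put $u_k=\theta_k(\mu)u$. By (I), $Su_k$ vanishes in $\tilde N$ outside the slab $|\tilde\mu-k\delta|\le\delta$. Poincaré's inequality across the slabs and their bounded overlap give

$$\|Su\|_{L^2(\tilde N)}^2\le C\delta^2\sum_k\|\nabla u_k\|^2\le C\big(\|u\|^2+\delta^2\|\nabla u\|^2\big).$$

Letting $\delta\to0$ proves the first claim. By that claim and bounded overlap,

$$\tilde\mu Su-S(\mu u)=\sum_k\big((\tilde\mu-k\delta)Su_k-S((\mu-k\delta)u_k)\big)$$

has $L^2(\tilde N)$-norm at most $C\delta\|u\|$. This proves the second claim. The corresponding statements hold for $S^*$.

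Put $\varrho=\sigma\nabla\mu\cdot\nabla\mu$, and define $\tilde\varrho$ likewise. These functions are Lipschitz and positive on $N$ and $\tilde N$, respectively. The product rule gives

$$e(\mu^2u,w)-2e(\mu u,\mu w)+e(u,\mu^2w)=-2(\varrho u,w).$$

Insert $w=S^*v$, and use (3.3) together with (3.9) for $S$ and $S^*$. We obtain

$$(\tilde\varrho\,Su,v)=(\varrho u,S^*v)\tag{3.10}$$

for $u,v\in H$ with compact supports in $N$ and $\tilde N$, respectively.

(III). *Transfer of waves.* Shrink $N$ and $\tilde N$ to balls centred at $x_0$ and $y_0$. Let $d$ and $\tilde d$ be the distances of $\varrho\sigma^{-1}$ and $\tilde\varrho\tilde\sigma^{-1}$ on them. Choose $T_0>0$ such that both centres have distance more than $3T_0$ from the respective boundaries. Let $N_1$ and $\tilde N_1$ be the metric balls of radius $T_0/2$ about the centres. We claim that

$$d(x,z)=\tilde d(y,\Phi(z))\tag{3.11}$$

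whenever $(x,y)\in\Sigma\cap(N_1\times\tilde N_1)$, $z\in O\cap N_1$ and $\Phi(z)\in\tilde N_1$.

Suppose that $d(x,z)<T<\tilde d(y,\Phi(z))$, so that $T<T_0$. Let $D\Subset O$ be a small ball about $z$, and let $w=w^f$ be as in Lemma 2.3. For $t\le T$, finite speed of propagation keeps $\operatorname{supp}w(t)$ in a fixed compact subset of $N$. By (3.3), (3.4) and (3.10), every $v\in C_c^\infty(\tilde N)$ satisfies

$$(\tilde\varrho\,Sw_{tt},v)+\tilde e(Sw,v)=(\varrho w_{tt},S^*v)+e(w,S^*v)=(f,v\circ\Phi).$$

Thus $Sw$ solves the wave equation of the second model in $\tilde N$, with zero initial values and a source in $\Phi(D)$. If $D$ is small enough, finite speed gives $Sw^f(T)=0$ on a neighbourhood $V$ of $y$ that does not depend on $f$.

Put $U=\{d(\cdot,z)<T\}$. Lemma 2.3 and (3.9) give $Su=0$ on $V$ for all $u\in C_c^\infty(U)$. By (3.10), also $S^*v=0$ on $U$ for all $v\in C_c^\infty(V)$. Hence $(x,y)\notin\Sigma$. The opposite inequality is excluded by symmetry, which proves (3.11).

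(IV). *Distance coordinates.* Choose linearly independent vectors $\omega_1,\dots,\omega_n$ pointing strictly into $B$ at $x_0$, and put $z_j=x_0+s\omega_j$. We show that, for small $s>0$, the map $X=(d(\cdot,z_j))_j$ is bi-Lipschitz and open near $x_0$.

Let $|x-x_0|<s^2$, and let $c$ be a unit-speed shortest curve from $x$ to $z_j$, of length $L$. Within distance $O(t)$ of $x$, the metric differs by $O(t)$ from its value at $x$. In that constant metric, the triangle $x,c(t/2),c(t)$ therefore has sides $t/2,t/2,t$, up to factors $1+O(t)$. Its angle at $x$ is $O(\sqrt t)$. Summing over $t=2^{-k}L$ shows that all chords $c(2^{-k}L)-x$ make an angle $O(\sqrt s)$ with $\omega_j$.

The function $d(\cdot,z_j)$ is $1$-Lipschitz for $d$ and decreases at unit rate along $c$. Wherever it is differentiable in $B_{s^2}(x_0)$, its metric gradient thus differs from the unit vector in direction $-\omega_j$ by $o(1)$, uniformly as $s\to0$. So $X$ is a small Lipschitz perturbation of an invertible linear map, as required.

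Since $\Phi(z_j)=y_0+sD\Phi_0(x_0)\omega_j+o(s)$, the same argument applies to $\tilde X=(\tilde d(\cdot,\Phi(z_j)))_j$. Fix a small $s$. By (3.5) and closedness, $(x_0,y_0)\in\Sigma$, so $X(x_0)=\tilde X(y_0)$. Hence $\Phi_1=\tilde X^{-1}\circ X$ maps a small ball $N_2$ about $x_0$ bi-Lipschitzly onto an open set $\tilde N_2$. By (3.11), the set $\Sigma\cap(N_2\times\tilde N_2)$ lies in the graph of $\Phi_1$. By (3.5) and (3.11), we may take $N_2$ so small that $\Phi_1=\Phi$ on $O\cap N_2$ and $\Phi_1^{-1}=\Phi^{-1}$ on $\tilde O\cap\tilde N_2$.

(V). *The operator is a change of variables.* For $v\in H$ with compact support in $\tilde N_2$, consider the map $v\circ\Phi_1\mapsto S^*v|_{N_2}$. It is bounded in $L^2(N_2)$ and does not increase supports. Its continuous extension therefore commutes with multiplication by indicator functions of cubes. Hence $S^*v=\omega\cdot(v\circ\Phi_1)$ on $N_2$ for some $\omega\in L^\infty(N_2)$. Taking $v$ locally equal to one shows that $\omega\in H^1_{\rm loc}$.

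Given $u\in C_c^\infty(N_2)$, choose $v\in C_c^\infty(\tilde N_2)$ equal to one near $\Phi_1(\operatorname{supp}u)$. Then $e(u,\omega)=\tilde e(Su,v)=0$. By (3.4), $\omega=1$ on $O\cap N_2$, so unique continuation gives $\omega=1$ on $N_2$. In the same way, $Su=u\circ\Phi_1^{-1}$ on $\tilde N_2$. Now (3.3) and (3.9) give

$$\tilde e(u\circ\Phi_1^{-1},v)=e(u,v\circ\Phi_1),\qquad\tilde\mu\circ\Phi_1=\mu,$$

for $u,v\in H$ with compact supports in $N_2$ and $\tilde N_2$.

For $f\in C_c^\infty(E)$, the difference $G_1f-(\tilde G_1f)\circ\Phi_1$ therefore solves the homogeneous equation in $N_2$. It vanishes on $O\cap N_2$, hence on $N_2$. Thus $N_2\subseteq M_0$ and $\Phi=\Phi_1$ on $N_2$. This map is a $C^1$-diffeomorphism by Lemma 3.2, and it carries $\sigma$ to $\tilde\sigma$ and $\mu$ to $\tilde\mu$.

The map $\Phi$ does not depend on $\mu$. Apply the conclusion to $\mu=\mu_i$ and to $\mu=\mu_i+\varepsilon\mu_j$, for all $j$ and small $\varepsilon>0$. It follows that (1.3) holds on a ball about $x_0$. This ball meets $O$, so it is contained in $O$. $\square$

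*Proof of Theorem 3.1.* Every point of $\Gamma$ is touched by a ball in $E$. Proposition 3.2 therefore gives $\Gamma^*\subseteq O$.

At a point of $M\setminus O$ that is touched by a ball in $O$, all $\nabla\mu_i$ are multiples of the normal. By Proposition 2.1 (ii), the set $M\setminus O$ is invariant under the flows of the Lipschitz fields

$$(\partial_j\mu_i)\,\partial_k-(\partial_k\mu_i)\,\partial_j.$$

Where $\partial_j\mu_i\ne0$, a leaf of $\mu_i$ is locally a graph over the other coordinates, and these fields move along its coordinate lines. Thus $O$ contains every leaf that it meets.

By (C), $O$ is dense in $M$. Hence $M_0=M$, and Lemma 3.2 shows that $\Phi$ is an injective local $C^1$-diffeomorphism with closed image. Since $M$ is connected, $\Phi$ is a diffeomorphism of $M$. By continuity, it fixes $E\cup\Gamma$ pointwise and satisfies (1.3) everywhere. Its restriction to $\Omega\cup\Gamma$ is the required equivalence. $\square$

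## 4. APPLICATIONS TO PROBLEMS WITH FEW CRITERIA AND TO REGULARIZATION

We first verify (C) in concrete situations. In each of them, $\sigma$ is an arbitrary admissible Lipschitz field.

**Theorem 4.1.** *An admissible parameter $a$ satisfies (C), and is therefore determined up to equivalence by its fronts, in each of the following cases.*

(i) *$\Gamma=\partial\Omega$ is connected, and $\mu_2\in C^n(\overline\Omega)$ has no local extremum in $\Omega$.*

(ii) *$\Gamma^*\ne\emptyset$, and the set where $\nabla\mu_2,\dots,\nabla\mu_m$ span a space of dimension at least two is connected and dense in $\Omega$.*

*If $n,m\ge3$ and the $\mu_i$ are smooth, then for any $\Gamma$, case (ii) holds after almost every small perturbation of $\mu_2,\dots,\mu_m$ by linear functions.*

*Proof.* (i). The function $\mu_2$ is constant on no ball. By Sard's theorem, there is a dense set of points $x$ for which $\mu_2(x)$ is a regular value of both $\mu_2$ and $\mu_2|_{\partial\Omega}$. Suppose that the leaf of $\mu_2$ through such a point is compact. By the Jordan–Brouwer theorem it bounds a region, which lies in $\Omega$ because $\partial\Omega$ is connected. Then $\mu_2$ has a local extremum in that region, a contradiction. So the leaf accumulates at a boundary point, and that point lies in $\Gamma^*$.

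(ii). Near a point of the stated set, two of the $\mu_i$ can be completed to coordinates. Any two points of a coordinate cube are then joined by two leaves. By connectedness, any two points of the set are joined by finitely many leaves. The set is dense, so it meets every neighbourhood of $\Gamma^*$.

For the last assertion, let $J(x)$ be the Jacobian matrix of $(\mu_2,\dots,\mu_m)$. For almost every constant matrix $L$, the map $J+L$ is transversal to the manifolds of matrices of rank zero and rank one. Their codimensions are at least $(n-1)(m-2)\ge2$, so the complement of their preimages is connected and dense. Also, $\Gamma^*\ne\emptyset$ for almost every $L$. $\square$

For example, the weights $1$, $c+x_1$, $c+x_2$ with $c$ large satisfy (ii) for all $n\ge2$, $\Omega$ and $\Gamma$. The next result shows that the regularity assumed of $\sigma$ cannot be lowered on the Hölder scale.

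**Theorem 4.2.** *Let $n\ge4$ and $0<\theta<1$. Theorem 3.1 becomes false if $\sigma$ and $\tilde\sigma$ are only required to be of class $C^{0,\theta}$.*

*Proof.* By [20, 21], there are a symmetric uniformly elliptic $\sigma_0\in C^{0,\theta}$ and a smooth $w$ near the closed unit ball of $\mathbb R^3$ such that $\operatorname{div}(\sigma_0\nabla w)=0$, $w=0$ for $x_1\ge0$, and $w\not\equiv0$ in the ball. Let $\Omega$ be the unit ball of $\mathbb R^n$, and put

$$\Gamma=\partial\Omega\cap\{x_1>0\},\qquad\sigma=\sigma_0\oplus I,\qquad m=2,\qquad\mu_2=2+x_4.$$

Every leaf accumulates at $\Gamma^*=\Gamma$, so (C) holds.

For small $\varepsilon$, the function $c=1+\varepsilon w$ is positive and satisfies $\operatorname{div}(\mu\sigma\nabla c)=0$ for every weight $\mu$. For $u\in C_g$,

$$\int_\Omega\mu c^2\sigma\nabla u\cdot\nabla u=e_\mu(cu,cu)-e_\mu(c,cu^2)=e_\mu(cu,cu),$$

because $\nabla c=0$ for $x_1\ge0$ and the trace of $u$ is supported in $\Gamma$. Since $u\mapsto cu$ is a bijection of $C_g$, the fronts of $(c^2\sigma,1,\mu_2)$ do not depend on $\varepsilon$.

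Equivalence preserves $\int_\Omega(\det\sigma)^{1/(n-2)}$. For $c^2\sigma$, this integral is a strictly convex function of $\varepsilon$. Hence these parameters are not all equivalent. $\square$

Finally, we return to the regularized problem of [12], now with whole fronts as data. Fix $K\ge1$, and let $A$ be the set of admissible parameters with $K^{-1}I\le\sigma\le KI$ and $K^{-1}\le\mu_i\le K$. Put

$$R(a)=\|\sigma\|_{C^{0,1}}+\sum_i\|\mu_i\|_{C^{1,1}}.$$

Let $\{g_j\}$ be dense in the unit sphere of $C_c^\infty(\Gamma)$ for the norm of $H^{1/2}(\partial\Omega)$. For non-empty compact sets $Z_j\subset\mathbb R^m$, define

$$I(a):=\sum_{j\ge1}2^{-j}\,d_H\big(\mathcal P(a,g_j),Z_j\big)^2,\qquad J_\kappa(a):=I(a)+\kappa R(a),$$

where $d_H$ is the Hausdorff distance.

**Theorem 4.3.** *Let $a^\dagger\in A$ satisfy (C). For data with $I(a^\dagger)\le\delta^2$ and $\kappa>0$, the functional $J_\kappa$ has a minimizer in $A$. Let $a_k$ be such minimizers for noise levels $\delta_k$ and parameters $\kappa_k\to0$, with $\delta_k^2/\kappa_k$ bounded. Then the uniform distance from $a_k$ to the set of parameters in $A$ equivalent to $a^\dagger$ tends to zero.*

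*Proof.* By the energy estimate, the minimizer of $e_\mu$ on $C_g$ depends Lipschitz continuously on $a\in A$ in the uniform norm and on $g$ in the unit ball. The constant is uniform in $\lambda$ in the unit simplex. By Lemma 2.1, $\mathcal P(a,g)$ has the same continuity with respect to $d_H$. Hence $I$ is continuous. The sublevel sets of $R$ in $A$ are compact in the uniform norm, so minimizers exist.

The inequality $J_{\kappa_k}(a_k)\le\delta_k^2+\kappa_kR(a^\dagger)$ shows that $R(a_k)$ is bounded and that the misfit tends to zero. Every subsequence therefore has a uniform cluster point $\bar a\in A$, and $\mathcal P(\bar a,g_j)=\mathcal P(a^\dagger,g_j)$ for all $j$. By density and homogeneity, all fronts agree. Theorem 3.1 shows that $\bar a$ is equivalent to $a^\dagger$. $\square$

## 5. CONCLUSION

For criteria that share a Lipschitz matrix field and whose $C^{1,1}$-weights satisfy (C), the Pareto fronts determine all coefficients up to one change of variables. Regularized output least squares converges to this equivalence class. For $n\ge4$, Lipschitz continuity cannot be replaced by Hölder continuity.

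Several questions remain. The proof uses the common matrix field in an essential way, and it does not apply when the weights are constant near $\Gamma$. We do not know whether Lipschitz continuity is needed for $n=3$, and Theorem 4.3 gives no rate of convergence.
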